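# MOSCO CONVERGENCE OF SUNNY GENERALIZED NONEXPANSIVE RETRACTS WITHOUT WEAK CONTINUITY OF THE DUALITY MAPPING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ibaraki and Kimura characterized pointwise convergence of sunny generalized nonexpansive retractions by Mosco convergence of the images of their ranges under the duality mapping. We ask what happens when the ranges themselves have a nonempty Mosco limit. In a uniformly convex and uniformly smooth space with property (M), such as $\ell^p$ with $1<p<\infty$, we show that the retractions converge strongly at every point. In $L^p$ over a σ-finite measure, they converge at every point that obeys the sign constraints of the limit set on the nonatomic part. For $p\ne2$, every orthant of $L^p[0,1]$ is the limit of a sequence for which they converge nowhere else. For a nonzero one-point limit in $L^p[0,1]$, convergence can fail if and only if $p\in\{3/2,4/3,5/4,\dots\}$ and the point vanishes on a set of positive measure.

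**KEYWORDS:** Sunny generalized nonexpansive retraction; Mosco convergence; Duality mapping; Property (M); Lebesgue space.

## 1. Introduction

Let $E$ be a reflexive, smooth and strictly convex real Banach space with normalized duality mapping $J$. A nonempty set $D\subset E$ admits a sunny generalized nonexpansive retraction $R_D$ exactly when $JD$ is closed and convex [8]. Such a set need not be convex. Continuity with respect to Mosco convergence [9] of the range has been studied for several kinds of nonlinear projections: see [13] for metric projections, [7] for sunny nonexpansive retractions, and [4] for generalized projections. For $R_D$, the following characterization is known.

**Theorem 1.1** (Ibaraki–Kimura [3, Theorems 3.4 and 3.5]). *Suppose that $E$ is reflexive and strictly convex, that its norm is Fréchet differentiable, and that it has the Kadec–Klee property. For nonempty sunny generalized nonexpansive retracts $D_0,D_1,D_2,\dots$ of $E$, the following are equivalent:*

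(i) $JD_0=\text{M-}\lim_n JD_n$;

(ii) *$R_{D_n}u\to R_{D_0}u$ for every $u\in E$;*

(iii) *$R_{D_n}u_n\to R_{D_0}u$ whenever $u_n\to u$.*

Condition (i) concerns the sets $JD_n$ and not the ranges of the retractions. This raises the question: *does $D_0=\text{M-}\lim_n D_n$ already force the retractions to converge?*

Ibaraki and Takahashi [5] obtained a positive answer under the assumption that $J$ is weakly sequentially continuous. To our knowledge, this is the closest earlier result. Its assumption excludes $L^p[0,1]$ and even $\ell^p$ for every $p\neq2$: in $\ell^p$ we have $e_1+e_n\rightharpoonup e_1$, but $J(e_1+e_n)\rightharpoonup 2^{(2-p)/p}e_1$. Without the assumption, weak cluster points cannot simply be carried from $E$ to $E^*$.

In this paper, we use the convexity of $JD_n$ to turn weak cluster points into tangent vectors of $JD_0$. Among the spaces of Theorem 1.1 that have property (M), we show that the answer is positive exactly when $J$ is weakly sequentially continuous at zero (Theorem 3.3). This covers $\ell^p$ for $1<p<\infty$.

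Our main result concerns $L^p(\mu)$, where $1<p<\infty$ and $\mu$ is σ-finite. There the only obstruction is a nonatomic set on which all elements of $D_0$ are nonnegative, or all are nonpositive. The retractions converge at every point that obeys these sign constraints (Theorem 4.3). In particular, they converge everywhere if $D_0$ has an interior point. In $L^p[0,1]$ with $p\ne2$, we show that this result is sharp for every pattern of signs (Theorem 4.5), and we determine all one-point limits for which convergence can fail (Theorem 5.1). The answer to the last problem depends on whether the conjugate exponent of $p$ is an integer.

## 2. Preliminaries

All spaces are real. Strong and weak convergence are written $\to$ and $\rightharpoonup$. We say that $E$ satisfies **(H)** if it satisfies the assumptions of Theorem 1.1. Uniformly convex and uniformly smooth spaces do. Under (H), the following facts are standard; see [1, 3].

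(i) $J:E\to E^*$ is a positively homogeneous, norm-preserving homeomorphism for the norm topologies.

(ii) $J^{-1}$ is the Fréchet derivative of $\frac12\|\cdot\|^2$ on $E^*$.

(iii) $E^*$ is strictly convex and has the Kadec–Klee property, that is, $z_n\rightharpoonup z$ and $\|z_n\|\to\|z\|$ imply $z_n\to z$.

The mapping $J$ is *weakly sequentially continuous at zero* if $x_n\rightharpoonup0$ implies $Jx_n\rightharpoonup0$. This condition is closely related to Opial's condition; see [10, 12]. The space $E$ has Kalton's *property (M)* [6] if
$$\limsup_n\|u+x_n\|=\limsup_n\|v+x_n\|$$
whenever $\|u\|=\|v\|$ and $x_n\rightharpoonup0$.

For nonempty sets $C_n$, not necessarily convex, $\text{s-Li}_nC_n$ consists of the strong limits of sequences $x_n\in C_n$. The set $\text{w-Ls}_nC_n$ consists of the weak limits of subsequences of such sequences. If both sets equal $C_0$, we write $C_0=\text{M-}\lim_nC_n$. Every subsequence then has the same Mosco limit.

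Put $V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. A retraction $R$ of $E$ onto $D$ is *generalized nonexpansive* if $V(Rx,y)\le V(x,y)$ for $x\in E$ and $y\in D$. It is *sunny* if $R(Rx+t(x-Rx))=Rx$ for $x\in E$ and $t\ge0$. From now on, a **retract** is a nonempty set $D$ that admits a retraction with both properties. This retraction is unique and is denoted by $R_D$.

**Lemma 2.1** (Ibaraki–Takahashi [5], Kohsaka–Takahashi [8]). *Let $E$ be reflexive, smooth and strictly convex. A nonempty set $D\subset E$ is a retract if and only if $JD$ is closed and convex. In that case $R_Du$ is the unique minimizer of $V(u,\cdot)$ on $D$, and*
$$\langle u-R_Du,\;JR_Du-z\rangle\ge0\qquad(z\in JD).$$

For a closed convex set $K$ and $a\in K$, the *tangent cone* $T_K(a)$ is the closure of $\bigcup_{s>0}s(K-a)$.

**Lemma 2.2** (Ekeland [2]). *Let $K$ be a nonempty closed subset of a Banach space, let $\Phi:K\to\mathbb R$ be continuous and bounded below, and let $\delta>0$. There is $b_\delta\in K$ such that $\Phi(b_\delta)\le\inf_K\Phi+\delta$ and $\Phi(b)\ge\Phi(b_\delta)-\delta\|b-b_\delta\|$ for all $b\in K$.*

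We fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded sequence in a reflexive space, $\lim_{\mathcal U}$ denotes its weak limit along $\mathcal U$. This limit is also the weak limit of a subsequence, because bounded subsets of the closed span of the sequence are weakly metrizable.

## 3. Convergence theorem for retracts of Banach spaces

In this section $E$ satisfies (H). We begin with a criterion for convergence at a single point.

**Lemma 3.1.** *Let $\{D_n\}$ be retracts with $D_0=\text{M-}\lim_nD_n\neq\emptyset$. Then $D_0$ is a retract and $JD_0=\text{s-Li}_nJD_n$. If $u\in E$ satisfies*
$$V(u,J^{-1}z)\ge V(u,R_{D_0}u)\qquad(z\in\text{w-Ls}_nJD_n),\tag{3.1}$$
*then $R_{D_n}u_n\to R_{D_0}u$ whenever $u_n\to u$.*

*Proof.* Since $J$ is a homeomorphism, $JD_0=\text{s-Li}_nJD_n$. This set is closed and convex, so $D_0$ is a retract.

Put $f(z)=\|z\|^2-2\langle u,z\rangle$, and define $f_n$ in the same way with $u_n$ in place of $u$. Let $a=JR_{D_0}u$ and $z_n=JR_{D_n}u_n$, and choose $a_n\in JD_n$ with $a_n\to a$. Lemma 2.1 gives $f_n(z_n)\le f_n(a_n)\to f(a)$. Hence $\{z_n\}$ is bounded and $\limsup_nf(z_n)\le f(a)$.

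Any weak subsequential limit $z$ of $\{z_n\}$ therefore satisfies $f(z)\le f(a)$. Since $(z+a)/2\in\text{w-Ls}_nJD_n$, (3.1) gives $f((z+a)/2)\ge f(a)$. Strict convexity of $f$ forces $z=a$. Thus $z_n\rightharpoonup a$ and $\limsup_n\|z_n\|\le\|a\|$. It follows that $z_n\to a$, and hence $J^{-1}z_n\to J^{-1}a$. □

The following construction is used throughout. Let $\{D_n\}$ be as in Lemma 3.1, put $K=JD_0$, and let $z\in\text{w-Ls}_nJD_n$. After passing to a subsequence, there are $z_n\in JD_n$ with $z_n\rightharpoonup z$. Given $a\in K$, choose $a_n\in JD_n$ with $a_n\to a$, and set
$$w_n(t)=(1-t)a_n+tz_n,\qquad y_t=\lim_{\mathcal U}J^{-1}w_n(t)\qquad(0\le t\le1).\tag{3.2}$$
By convexity, $w_n(t)\in JD_n$. Hence $y_t\in\text{w-Ls}_nD_n=D_0$, that is,
$$Jy_t\in K.\tag{3.3}$$

**Lemma 3.2.** *In this setting, let $a\ne0$ and $x=J^{-1}a$, and let $v\in E^*$ satisfy $\langle x,v\rangle=\langle x,z-a\rangle$. Suppose that $Jy_t=\lambda_tm_t$ for small $t>0$, where $\lambda_t>0$ and $\|m_t-a-tv\|=o(t)$. Then $v\in T_K(a)$.*

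*Proof.* Let $g(w)=\langle J^{-1}w,a\rangle=\|w\|^2-\langle J^{-1}w,w-a\rangle$. Fréchet differentiability of $\|\cdot\|^2$ and continuity of $J^{-1}$ give
$$g(w)=\|a\|^2+\langle x,w-a\rangle+o(\|w-a\|).$$
Apply this to $m_t$ and to $w_n(t)$, noting that $\limsup_n\|w_n(t)-a\|=O(t)$. Both $g(m_t)$ and $\langle y_t,a\rangle$ turn out to equal $\|a\|^2+t\langle x,z-a\rangle+o(t)$. Since $\langle y_t,a\rangle=\lambda_tg(m_t)$, we obtain $\lambda_t=1+o(t)$. Therefore $(Jy_t-a)/t\to v$, and (3.3) gives the conclusion. □

We say that $E$ has **property (S)** if $JD_0=\text{M-}\lim_nJD_n$ whenever retracts $D_n$ have a nonempty Mosco limit $D_0$. By Theorem 1.1, this means that our question has a positive answer in $E$.

**Theorem 3.3.** *Let $E$ satisfy (H), and consider the following conditions:*

(i) *if $x_n\rightharpoonup x$ and $Jx_n\rightharpoonup x^*$, then $x^*=\theta Jx$ for some $\theta\ge0$;*

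(ii) *$E$ has property (S);*

(iii) *$J$ is weakly sequentially continuous at zero.*

*Then* (i) ⇒ (ii) ⇒ (iii). *If $E$ has property (M), the three conditions are equivalent. If $E$ has property (M) and is uniformly smooth, they all hold.*

*Proof.* Assume (i). In the setting of (3.2), we must show that $z\in K$. Let $a$ be the point of $K$ nearest to $z$. Since $w_n(t)\rightharpoonup a+t(z-a)$, condition (i) gives
$$a+t(z-a)=\theta_tJy_t\quad\text{with }\theta_t\ge0.$$
If $a=0$, then $z=\theta_1Jy_1\in T_K(0)$. If $a\ne0$, then $\theta_t>0$ for small $t$, and Lemma 3.2 applies with $v=z-a$. In both cases $z-a\in T_K(a)$. But the choice of $a$ implies $\langle J^{-1}(z-a),v\rangle\le0$ for every $v\in T_K(a)$. Hence $z=a$, and (ii) holds.

Assume (ii), and let $x_n\rightharpoonup0$. The segments $[0,x_n]$ are retracts, because $J[0,x_n]=[0,Jx_n]$, and their Mosco limit is $\{0\}$. Hence $\text{M-}\lim_n[0,Jx_n]=\{0\}$, which gives $Jx_n\rightharpoonup0$.

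Now assume (M) and (iii), and let $x_n\rightharpoonup x$ and $Jx_n\rightharpoonup x^*$. If $x=0$, then $x^*=0$. Otherwise, take any $v$ with $\|v\|=\|x\|$. We have
$$\|v+(x_n-x)\|^2\ge\|x_n\|^2+2\langle v-x,Jx_n\rangle.$$
Taking upper limits and using (M), we get $\langle v-x,x^*\rangle\le0$. Thus $\langle x,x^*\rangle=\|x\|\|x^*\|$, and smoothness yields (i).

Finally, let $E$ be uniformly smooth with (M), and suppose that $x_n\rightharpoonup0$ and $Jx_n\rightharpoonup x^*$. For each $v\in E$,
$$\limsup_n\|x_n\pm tv\|^2=\limsup_n\|x_n\|^2\pm2t\langle v,x^*\rangle+o(t).$$
By (M), the left side does not depend on the sign. Hence $x^*=0$, and (iii) follows by weak compactness. □

In particular, $\ell^p$ has property (S) for $1<p<\infty$. Without property (M), condition (iii) is not sufficient.

**Example 3.4.** Let $H=\mathbb R\times\mathbb R\times\ell^2$, with Hilbert norm $|\cdot|$. Let $\chi$ be a smooth odd function equal to $1$ on $[1/2,\infty)$. For $z=(\alpha,\beta,y)$, put
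$$f(z)=\frac12|z|^2+\varepsilon\psi(z),\qquad \psi(z)=\chi\Big(\frac{\alpha}{|z|}\Big)\frac{\beta|y|^2}{\sqrt{\beta^2+|y|^2}},$$
with $\psi=0$ on the $\alpha$-axis. The function $\psi$ is even, homogeneous of degree two and $C^1$, and its second derivative is bounded off that axis. Thus $\nabla\psi$ is Lipschitz. For small $\varepsilon>0$, the gradient $\nabla f$ is Lipschitz and strongly monotone, so $\sqrt{2f}$ is an equivalent uniformly convex and uniformly smooth norm. Let $E^*$ be $H$ with this norm, so that $J^{-1}=\nabla f$.

Write $f(v,y)=\phi(v,|y|)$ with $v\in\mathbb R^2$. The function $\phi(v,r)=f(v,re_1)$ is strictly convex, and is even in $v$ and in $r$ separately. Suppose that $\nabla f(v_n,y_n)\rightharpoonup0$, and consider a subsequence with $v_n\to v$ and $|y_n|\to r$. Then $\nabla_v\phi(v,r)=0$, so $v=0$. If $r>0$, then $\partial_r\phi(0,r)>0$, and the last component $\partial_r\phi(v_n,|y_n|)\,y_n/|y_n|$ of the gradient shows that $y_n\rightharpoonup0$. If $r=0$, then $y_n\to0$. Hence (iii) holds.

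Let $s$ minimize $s^2/2+\varepsilon s/\sqrt{1+s^2}$, so that $s\ne0$. For a small $\delta>0$ and a constant $c$, we have
$$\nabla f(1,ts,te_n)=(1,0,cte_n)\qquad(0\le t\le\delta).$$
The sets $D_n=\{(1,0,cte_n):0\le t\le\delta\}$ are therefore retracts, and their Mosco limit is $D_0=\{(1,0,0)\}$. However, $(1,\delta s,0)\in\text{w-Ls}_nJD_n\setminus JD_0$. Thus $E$ fails (S).

The implication opposite to (S) does require the assumption of [5].

**Proposition 3.5.** *Let $E$ satisfy (H). Then $JD_0=\text{M-}\lim_nJD_n$ implies $D_0=\text{M-}\lim_nD_n$ for all retracts $D_0,D_1,\dots$ if and only if $J$ is weakly sequentially continuous.*

*Proof.* If $J$ is weakly sequentially continuous, then $J(\text{w-Ls}_nD_n)\subset\text{w-Ls}_nJD_n$. Since $J$ also preserves strong lower limits, the implication follows.

Conversely, let $x_n\rightharpoonup x$, and suppose that $Jx_n\rightharpoonup z$ along a subsequence. Along it, the segments $[z,Jx_n]$ have Mosco limit $\{z\}$. The retracts $J^{-1}[z,Jx_n]$ then have Mosco limit $\{J^{-1}z\}$, and so $x=J^{-1}z$. By weak compactness, $Jx_n\rightharpoonup Jx$. □

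## 4. Strong convergence theorem for retracts of $L^p$

Let $(\Omega,\mu)$ be σ-finite, $1<p<\infty$, $q=p/(p-1)$ and $E=L^p(\mu)$. Relations between functions or sets are understood up to null sets. With $\sigma(s)=|s|^{q-1}\operatorname{sgn}s$, we have
$$J^{-1}z=\|z\|^{2-q}\sigma(z)\qquad(0\neq z\in L^q).$$
Thus $J$ preserves signs pointwise. Both $\sigma:L^q\to L^p$ and $J^{-1}$ are uniformly continuous on bounded sets. A change of density is a sign-preserving linear isometry, so we assume in the proofs that $\mu$ is finite.

Let $\Omega_c$ be the complement of the union of the atoms. For a nonempty set $D\subset L^p$, let $\Omega_+(D)$ be the largest measurable subset of $\Omega_c$ on which every element of $D$ is nonnegative. Define $\Omega_-(D)$ in the same way with "nonpositive". These sets exist by σ-finiteness, and they may overlap. The **orthant generated by $D$** is
$$\operatorname{orth}D=\{u\in L^p:\ u\ge0\text{ on }\Omega_+(D),\ \ u\le0\text{ on }\Omega_-(D)\}.$$

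We first compute the tangent vectors produced by (3.2).

**Lemma 4.1.** *In the setting of (3.2), define $m\in L^q$ by $\sigma(m)=\lim_{\mathcal U}\sigma(z_n)$. Then $m=z$ on every atom, and*
$$W(a):=(z-a)1_{\{a\ne0\}}+m1_{\{a=0\}}\in T_K(a)\qquad\text{for every }a\in K.\tag{4.1}$$

*Proof.* On an atom, weak convergence is convergence of constants. This gives the first assertion.

Fix $a\in K$, put $h_n=z_n-a$ and $h=z-a$, and define $m_t\in L^q$ by
$$\sigma(m_t)=\lim_{\mathcal U}\sigma(a+th_n)=\lim_{\mathcal U}\sigma(w_n(t)).$$
If $m_t\ne0$, then $L_t=\lim_{\mathcal U}\|w_n(t)\|>0$ and $y_t=L_t^{2-q}\sigma(m_t)$. In that case $Jy_t$ is a positive multiple of $m_t$. Since $m_1=m$, (3.3) settles the case $a=0$.

Let $a\ne0$. Since $J^{-1}a$ vanishes on $\{a=0\}$, Lemma 3.2 reduces the claim to
$$(m_t-a)/t\to W(a)\quad\text{in }L^q\text{ as }t\downarrow0.\tag{4.2}$$
On $\{a=0\}$ we have $m_t=tm$, so it remains to consider $\{a\ne0\}$.

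Pointwise inequalities pass to weak limits. Writing $|s|^\gamma$ as a countable supremum of affine functions, we get
$$\Big|\lim_{\mathcal U}f_n\Big|^\gamma\le\lim_{\mathcal U}|f_n|^\gamma\qquad(\gamma\ge1)$$
whenever both weak limits exist. Choose $r$ with $\max\{1,q-1\}<r<q$, and define $0\le G\in L^q$ by $G^r=\lim_{\mathcal U}|h_n|^r$ in $L^{q/r}$. The last inequality, with $\gamma=r$ and with $\gamma=r/(q-1)$, gives
$$|h|\le\lim_{\mathcal U}|h_n|\le G,\qquad |m_t|^r\le2^r(|a|^r+t^rG^r).\tag{4.3}$$

For each $\varepsilon>0$ there is $C_\varepsilon$ such that
$$|\sigma(1+s)-1-(q-1)s|\le\varepsilon|s|+C_\varepsilon|s|^r\qquad(s\in\mathbb R).$$
Substitute $s=th_n/a$ and take weak limits on each set $\{|a|>1/i\}$, $i\in\mathbb N$. With $\tau=tG/|a|$, we obtain
$$\Big|\sigma\Big(\frac{m_t}{a}\Big)-1-(q-1)\frac{th}{a}\Big|\le\varepsilon\tau+C_\varepsilon\tau^r\quad\text{on }\{a\ne0\}.\tag{4.4}$$
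Since $\varepsilon$ is arbitrary, $(m_t-a)/t\to h$ almost everywhere on $\{a\neq0\}$ along any sequence $t\downarrow0$.

Where $\tau\le1$, (4.3) and (4.4) give $|\sigma(m_t/a)-1|\le C\tau$. The quotient $|\sigma^{-1}(s)-1|/|s-1|$ is bounded on bounded sets, so $|m_t-a|\le C'tG$ there. Where $\tau>1$, (4.3) gives $|m_t-a|\le5tG$. Dominated convergence now proves (4.2). □

The vector $W(a)$ points from $a$ toward $z$, except on the zero set of $a$. The next lemma shows that only sign constraints can keep $z$ out of a convex set with these tangent vectors.

**Lemma 4.2.** *Let $\mu$ be finite, let $K\subset L^q$ be nonempty, closed and convex, and let $z,m\in L^q$ satisfy (4.1). Then there is a measurable set $A\subset\{z\ne0\}$ such that*
$$z1_{\Omega\setminus A}\in K,\qquad zb\le0\text{ on }A\ \text{ for every }b\in K,\qquad zm\le0\text{ on }A.$$

*Proof.* Let $\rho\ge1$ be a bounded measurable function, and let $a_\rho$ be the minimizer on $K$ of
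$$\Phi_0(b)=\frac1q\int\rho|b-z|^q\,d\mu.$$
We first show that, at almost every point, $a_\rho$ equals either $0$ or $z$.

For $0<\delta\le1$, put $\eta_\delta(s)=\min\{1,|s|/\delta\}$ and
$$\Phi_\delta(b)=\int\rho(\omega)\int_{z(\omega)}^{b(\omega)}\eta_\delta(s)\,\sigma(s-z(\omega))\,ds\,d\mu(\omega).$$
This function is nonnegative, continuous and Gâteaux differentiable on $L^q$, with derivative $\Phi_\delta'(b)=\rho\,\eta_\delta(b)\,\sigma(b-z)$. Moreover,
$$0\le\Phi_0-\Phi_\delta\le2\delta\int\rho(1+|z|)^{q-1}d\mu.$$
Let $b_\delta\in K$ be given by Lemma 2.2 applied to $\Phi_\delta$. Then $\Phi_0(b_\delta)\to\min_K\Phi_0$ as $\delta\to0$. By uniform convexity of $L^q(\rho\mu)$, we have $b_\delta\to a_\rho$.

Since $K$ is convex, Ekeland's inequality gives $\langle\Phi_\delta'(b_\delta),v\rangle\ge-\delta\|v\|$ for all $v\in T_K(b_\delta)$. Take $v=W(b_\delta)$. The derivative vanishes on $\{b_\delta=0\}$, so
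$$\int\rho\,\eta_\delta(b_\delta)|b_\delta-z|^q\,d\mu\le\delta\big(\|z-b_\delta\|+\|m\|\big).$$
Using $\eta_\delta\ge\eta_1$ and letting $\delta\to0$, we get $\eta_1(a_\rho)|a_\rho-z|^q=0$. Hence $a_\rho=z1_{\Omega\setminus A_\rho}$, where $A_\rho=\{a_\rho\neq z\}\subset\{z\ne0\}$.

The optimality condition for $a_\rho$ now reads
$$\int_{A_\rho}\rho\,\sigma(z)\,b\,d\mu\le0\qquad(b\in K).\tag{4.5}$$
For another weight $\rho'$, the choice $b=a_{\rho'}$ gives $\int_{A_\rho\setminus A_{\rho'}}\rho|z|^q\,d\mu\le0$. Thus $A_\rho\subset A_{\rho'}$. By symmetry, $A=A_\rho$ does not depend on $\rho$.

For a measurable set $B\subset A$, take $\rho=1+i1_B$ in (4.5), divide by $i$, and let $i\to\infty$. We obtain $\int_B\sigma(z)b\,d\mu\le0$. Therefore $zb\le0$ on $A$ for every $b\in K$.

Finally, $a=z1_{\Omega\setminus A}$ vanishes on $A$, so every $v\in T_K(a)$ satisfies $zv\le0$ on $A$. Taking $v=W(a)$ gives $zm\le0$ on $A$. □

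We can now prove the main theorem.

**Theorem 4.3.** *Let $\mu$ be σ-finite and $1<p<\infty$. Let $\{D_n\}$ be retracts of $L^p(\mu)$ with $D_0=\text{M-}\lim_nD_n\neq\emptyset$. Then $D_0$ is a retract, and*
$$R_{D_n}u_n\to R_{D_0}u\qquad\text{whenever }u_n\to u\in\operatorname{orth}D_0.$$
*Moreover, $R_{D_n}u\to R_{D_0}u$ for all $u\in L^p(\mu)$ if and only if $J^{-1}(\text{w-Ls}_nJD_n)\subset\operatorname{orth}D_0$.*

*Proof.* By Lemma 3.1, $D_0$ is a retract. Let $z\in\text{w-Ls}_nJD_n$, and let $A$ be the set given by Lemmas 4.1 and 4.2. On an atom contained in $A$ we would have $zm=z^2>0$. Hence $A\subset\Omega_c$. Since $J$ preserves signs,
$$A\cap\{z<0\}\subset\Omega_+(D_0),\qquad A\cap\{z>0\}\subset\Omega_-(D_0).$$
Consequently,
$$uz\le0\text{ on }A\qquad\text{for every }u\in\operatorname{orth}D_0.\tag{4.6}$$
For such $u$ and for $a=z1_{\Omega\setminus A}\in JD_0$, we have $\langle u,z\rangle\le\langle u,a\rangle$ and $\|z\|\ge\|a\|$. Thus
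$$V(u,J^{-1}z)\ge V(u,J^{-1}a)\ge V(u,R_{D_0}u),$$
and Lemma 3.1 gives the asserted convergence.

If $J^{-1}z\in\operatorname{orth}D_0$, then (4.6) with $u=J^{-1}z$ shows that $A$ is null, so $z\in JD_0$. Since also $D_0\subset\operatorname{orth}D_0$, the inclusion in the theorem is equivalent to $JD_0=\text{M-}\lim_nJD_n$. Theorem 1.1 completes the proof. □

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, $R_{D_n}u_n\to R_{D_0}u$ for every convergent sequence $u_n\to u$ in each of the following cases:*

(i) *$\mu$ is purely atomic;*

(ii) *$D_0$ has an interior point;*

(iii) *$D_0$ contains functions $x,y$ with $xy<0$ almost everywhere on $\Omega_c$;*

(iv) *each $D_n$ consists of nonnegative functions, and $D_0$ contains a strictly positive function.*

*Proof.* In cases (i) and (iii), $\operatorname{orth}D_0=L^p$. The same holds in case (ii). Indeed, if $x$ is an interior point, then $x\pm(|x|+1)1_B\in D_0$ for all sets $B$ of sufficiently small measure. Every nonnull subset of $\Omega_c$ contains such a set $B$ of positive measure, so $\Omega_\pm(D_0)$ are null. In case (iv), $\operatorname{orth}D_0$ contains all nonnegative functions, and every element of $\text{w-Ls}_nJD_n$ is nonnegative. Apply Theorems 4.3 and 1.1. □

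To prove sharpness, we take $\Omega=[0,1]$ and $p\ne2$, and use the phenomenon behind Opial's example [10]. Let $\zeta$ be a random variable that equals $2$ with probability $1/(1+2^{q-1})$ and equals $-1$ otherwise. Then
$$\mathbb E\sigma(\zeta)=0,\qquad\mathbb E\zeta\ne0.$$
Let $\Sigma_n$ be the finite algebra generated by the dyadic intervals of length $2^{-n}$ and by finitely many prescribed sets. Let $\mathbb E_n$ be the conditional expectation given $\Sigma_n$. Every distribution on $\mathbb R$ is realized by a function on $[0,1]$ independent of $\Sigma_n$. Let $\zeta_n$ be such a copy of $\zeta$.

If $\{f_n\}$ is bounded in $L^r$, where $1<r<\infty$, then
$$f_n-\mathbb E_nf_n\rightharpoonup0.\tag{4.7}$$
This holds because $\int(f_n-\mathbb E_nf_n)g=\int f_n(g-\mathbb E_ng)\to0$ for every $g$ in the dual space.

**Theorem 4.5.** *Let $1<p<\infty$ with $p\ne2$, let $P,N\subset[0,1]$ be measurable, and put*
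$$Q=\{u\in L^p[0,1]:u\ge0\text{ on }P,\ u\le0\text{ on }N\},$$
*so that $\operatorname{orth}Q=Q$. There are retracts $D_n$ with $\text{M-}\lim_nD_n=Q$ such that, for every $u\notin Q$, the sequence $\{R_{D_n}u\}$ has no strongly convergent subsequence.*

*Proof.* Take $P,N\in\Sigma_1$. The set $JQ$ is the convex cone of $L^q$ defined by the same signs as $Q$. Let $K_n$ be the closure of
$$\{b+v\zeta_n:\ b\in JQ,\ v\text{ is }\Sigma_n\text{-measurable}\}.$$
Then $D_n=J^{-1}K_n$ is a retract containing $Q$.

On $P$ we have $\sigma(b+v\zeta_n)\ge\sigma(v)\sigma(\zeta_n)$, and on $N$ the reverse inequality holds. Since $\mathbb E_n(\sigma(v)\sigma(\zeta_n))=0$, we get $\mathbb E_n\sigma(b+v\zeta_n)\in Q$. As $Q$ is a closed cone, $\mathbb E_nD_n\subset Q$. By (4.7) and weak closedness of $Q$, it follows that $\text{w-Ls}_nD_n\subset Q$. Thus $\text{M-}\lim_nD_n=Q$.

For any $z\in L^q$, the functions $z_n=(\mathbb E_nz)\zeta_n/\mathbb E\zeta$ belong to $K_n$, and $z_n\rightharpoonup z$ by (4.7). Suppose that $R_{D_n}u\to x$ along a subsequence. Then $x\in Q$. Applying Lemma 2.1 with $z_n$ and passing to the limit, we get $\langle u-x,Jx-z\rangle\ge0$ for all $z\in L^q$. Hence $u=x\in Q$. □

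**Corollary 4.6.** *For σ-finite $\mu$ and $1<p<\infty$, the space $L^p(\mu)$ has property (S) if and only if $p=2$ or $\mu$ is purely atomic.*

*Proof.* Sufficiency follows from Corollary 4.4 and from the fact that $J$ is the identity when $p=2$. In the remaining case, take independent copies $\zeta_n'$ of $\zeta$ on a nonatomic set $B$ of finite positive measure, extended by zero. Then $J^{-1}\zeta_n'\rightharpoonup0$, while $\zeta_n'\rightharpoonup(\mathbb E\zeta)1_B\ne0$. By Theorem 3.3, (S) fails. □

## 5. Convergence theorem for one-point limits

Sign constraints allow convergence to fail, but they do not always make failure possible. In this section we decide the matter when the limit is a single point. The construction for integer $q$ perturbs a density while controlling finitely many moments. This device is familiar from the failure of the equimeasurability theorem for even exponents [11]. Here odd exponents are exceptional as well.

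**Theorem 5.1.** *Let $1<p<\infty$ with $p\ne2$, and let $x\in L^p[0,1]$. The following are equivalent:*

(i) *there are retracts $D_n$ with $\text{M-}\lim_nD_n=\{x\}$ and a point $u$ such that $\{R_{D_n}u\}$ does not converge strongly to $x$;*

(ii) *either $x=0$, or $q=p/(p-1)$ is an integer and $x$ vanishes on a set of positive measure.*

*Proof.* For $x=0$, apply Theorem 4.5 with $P=N=[0,1]$. Let $x\ne0$, and put $a=Jx$ and $Z=\{a=0\}=\{x=0\}$. By Theorem 1.1 and Lemma 3.1, (i) holds exactly when some sequence of retracts with Mosco limit $\{x\}$ satisfies $\text{w-Ls}_nJD_n\ne\{a\}$.

**(i) ⇒ (ii).** After passing to a subsequence, let $z_n\in JD_n$ with $z_n\rightharpoonup z\ne a$. Since $T_{\{a\}}(a)=\{0\}$, Lemma 4.1 gives $z=a$ off $Z$. Hence $z1_Z\ne0$, and $Z$ has positive measure. Suppose that $q$ is not an integer. We shall derive a contradiction.

Put $h_n=z_n-a$. Mosco convergence and uniform continuity of $J^{-1}$ on bounded sets give $J^{-1}(a+th_n)\rightharpoonup x$ for each $t\in[0,1]$. Therefore
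$$\frac{d}{dt}\,\frac{\|a+th_n\|^2-\|a\|^2}{t^2}=\frac{2}{t^3}\big\langle x-J^{-1}(a+th_n),\,a\big\rangle\to0,$$
boundedly on compact subintervals of $(0,1]$. Pass to a subsequence along which $\|a+h_n\|^2-\|a\|^2$ converges to some $c$. Integration from $t$ to $1$ yields
$$\|a+th_n\|^2\to\|a\|^2+ct^2\qquad(0<t\le1).\tag{5.1}$$

Let $d$ be the integer with $d<q<d+1$, and put
$$\gamma(s)=|1+s|^q-\sum_{i=0}^d\binom qis^i.$$
This function is $O(|s|^{d+1})$ near zero and is asymptotic to $|s|^q$ at infinity. Hence, for some $C>0$,
$$|\gamma(s)|\le C|s|^q,\qquad\gamma(s)\ge-C\min\{|s|^{d+1},1\}.\tag{5.2}$$
We can write
$$\|a+th_n\|^q=\Pi_n(t)+\int_{Z^c}|a|^q\gamma(th_n/a)+t^q\int_Z|h_n|^q,\tag{5.3}$$
where $\Pi_n$ is a polynomial of degree at most $d$. Its coefficients are bounded in $n$ by Hölder's inequality. Along a further subsequence, $\Pi_n\to\Pi$ and
$$\int_Z|h_n|^q\to\kappa\ge\|z1_Z\|^q>0.$$

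By (5.1)–(5.3), the function $(\|a\|^2+ct^2)^{q/2}-\Pi(t)$ is $O(t^q)$ as $t\downarrow0$. It is analytic near zero, so it is $O(t^{d+1})=o(t^q)$. Put
$$I_n(t)=t^{-q}\int_{Z^c}|a|^q\min\{|th_n/a|^{d+1},1\}.$$
Dividing (5.3) by $t^q$ and using (5.2), we find that $\liminf_nI_n(t)\ge\kappa/(2C)$ for all sufficiently small $t>0$. By Fatou's lemma, $\int_0^\infty I_n(t)\,dt/t\to\infty$. On the other hand, Fubini's theorem gives
$$\int_0^\infty I_n(t)\,\frac{dt}t=\Big(\frac1{d+1-q}+\frac1q\Big)\int_{Z^c}|h_n|^q,$$
which is bounded. This contradiction proves (ii).

**(ii) ⇒ (i).** Let $f_0(s)=c_0(1+s^2)^{-(q+2)/2}$, normalized to be a probability density on $\mathbb R$. The substitution $s=\tan\theta$ gives
$$\int|1+ts|^qf_0(s)\,ds=c_0\int_{-\pi/2}^{\pi/2}|\cos\theta+t\sin\theta|^q\,d\theta=(1+t^2)^{q/2}.$$
Since $q$ is an integer, there is a polynomial $\varphi$ with
$$\int_0^1s^i\varphi(s)\,ds=0\quad(i=0,\dots,q-1),\qquad\int_0^1s^q\varphi(s)\,ds=1.$$
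For small $\kappa>0$, the function $f_0-\kappa\varphi1_{[0,1]}$ is a probability density. A random variable $\xi$ with this density has a finite $q$-th moment. For $t\ge0$, it satisfies
$$F(t):=\mathbb E|1+t\xi|^q=(1+t^2)^{q/2}-\kappa t^q,$$
and consequently
$$\mathbb E\sigma(1+t\xi)=F(t)-\frac tqF'(t)=(1+t^2)^{q/2-1}.$$

Take $Z\in\Sigma_1$, and let $\xi_n$ be a copy of $\xi$ independent of $\Sigma_n$. The functions $a_n=\mathbb E_na$ vanish on $Z$ and converge to $a$. Choose $\beta>0$ with $\beta^q\mu(Z)\,\mathbb E|\zeta|^q=\kappa\|a\|^q$, and put
$$v_n(t)=a_n(1+t\xi_n)+t\beta1_Z\zeta_n,\qquad D_n=\{J^{-1}v_n(t):0\le t\le1\}.$$
Each $JD_n$ is a segment, so $D_n$ is a retract. The two terms of $v_n(t)$ have disjoint supports. By independence, uniformly for $t\in[0,1]$,
$$\|v_n(t)\|^q=\|a_n\|^qF(t)+\kappa\|a\|^qt^q\to\|a\|^q(1+t^2)^{q/2},$$
while
$$\mathbb E_n\sigma(v_n(t))=(1+t^2)^{q/2-1}\sigma(a_n).$$
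The powers of $1+t^2$ cancel in the limit, and we obtain
$$\mathbb E_nJ^{-1}v_n(t)\to\|a\|^{2-q}\sigma(a)=x$$
in norm, uniformly in $t$. By (4.7), $\text{w-Ls}_nD_n\subset\{x\}$. Since $J^{-1}v_n(0)\to x$, we have $\text{M-}\lim_nD_n=\{x\}$. However, (4.7) also gives
$$v_n(1)\rightharpoonup(1+\mathbb E\xi)a+\beta(\mathbb E\zeta)1_Z\ne a.$$
Thus (i) holds. □

We close by comparing these results with the earlier ones. Under (H), Theorem 3.3 and Proposition 3.5 show that $J$ can be deleted from condition (i) of Theorem 1.1, with the equivalence intact, exactly when $J$ is weakly sequentially continuous, as assumed in [5]. The implication from convergence of the retracts to convergence of the retractions needs much less. It holds in every $\ell^p$ with $1<p<\infty$, and in $L^p$ it holds whenever the limit has no sign constraint on the nonatomic part.

We have not characterized property (S) among all spaces satisfying (H), nor classified all exceptional limit sets in $L^p$. Example 3.4 shows that weak sequential continuity at zero does not settle the first problem, and Theorem 5.1 shows that signs alone do not settle the second.
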